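\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Hypothesis}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE \bf Rotating Leaders Give the Best Worst-Case Rate of Collective Migration on Undirected Networks, up to a Universal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the collective migration model of Piccoli, Pouradier Duteil and Scharf, each agent divides its attention between a \textit{target velocity} and its neighbors, and the total attention paid to the target is limited by a budget. Their optimal strategies concern groups in which all pairs interact equally. For every fixed undirected weighted network and every budget, we determine up to universal constants the best exponential rate of convergence over all time-dependent controls. The rate is taken in the worst case over initial data, which occurs whenever the target lies outside the convex hull of the initial velocities. It is given by a variational formula involving the Laplacian $L$ and the diagonal of $(I+L)^{-1}$, and is achieved up to a constant by an explicit feedback in which leaders are chosen anew at regular times. Such changes are necessary: on some networks, every constant control is slower by a factor proportional to the size of the group divided by the budget. Computing the best rate to within a small absolute error is NP-hard. For positive position-dependent interactions of Cucker--Smale type, the formula holds after optimizing over the limit formations that the group can reach.
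\end{abstract}

\section*{Introduction}

Animals that travel together seldom need all members of the group to know the way. Simulations show that a small informed minority can guide a large group \cite{Couzin}. When sensing the environment is costly, evolutionary models predict a separation into \emph{leaders}, who pay this cost, and \emph{followers}, who imitate their neighbors \cite{Guttal,Pais}. The same trade-off appears in fleets of robots with limited access to a reference signal. Given the interaction network and the available sensing effort, one would like to know how fast the group can be put on course, and which agents should lead.

Building on the alignment model of Cucker and Smale \cite{CS}, Piccoli, Pouradier Duteil and Scharf \cite{PPS} turned this question into a control problem. Their \emph{collective migration model} is
\begin{equation}\label{model}
\begin{cases}
\dot x_i=v_i\\
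\dot v_i=\alpha_i(V-v_i)+(1-\alpha_i)\displaystyle\sum_{j\neq i}a_{ij}(v_j-v_i)
\end{cases}
\quad\text{for } i\in\{1,\dots,N\},
\end{equation}
where $x_i,v_i\in\R^d$, $V$ is the target velocity and $a_{ij}=a(\|x_i-x_j\|)/N$. The controls $\alpha_i(t)\in[0,1]$ obey the budget $\sum_i\alpha_i\le M$. For $a\equiv1$, they found optimal controls for two agents with any budget, and for $N$ agents with $M=1$. These controls act on the agents furthest from the target, sometimes after a period of \emph{Inactivation} during which no control is used. The analysis relies on a closed equation for the mean velocity, which limits the rate of convergence to $M/N$. On a general network there is no such equation, and the rate can be much larger.

Leader selection on networks has mostly been studied for a fixed set of leaders. The rate is then governed by the least eigenvalue of a principal submatrix of the Laplacian; see \cite{Patterson} for optimal sets on paths and rings, and \cite{Fitch} for a centrality that identifies the best leaders under noise. Clark et al.\ \cite{Clark} give greedy guarantees for a bound on the convergence error, also when the topology changes. Franchi and Robuffo Giordano \cite{Franchi} periodically reselect a single leader and observe an improvement in simulations. Comparing a strategy with \emph{all} time-dependent controls is a different task, which amounts to estimating the lower Lyapunov exponent of a positive switched system. Numerical methods exist for a given system \cite{GLP}. The averaging inequality of \cite{CGP} applies in general, but it takes geometric time averages of the couplings, and these vanish for any agent that spends a positive time as a full leader. We know of no earlier estimate of the optimal rate that is uniform over networks.

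We give such an estimate. Let the weights $a_{ij}=a_{ji}\ge0$ be arbitrary constants, let $L$ be their Laplacian, and set
\begin{equation}\label{Gamma}
G=(I+L)^{-1},\qquad g_i=\max\{G_{ii},1-M\},\qquad
\Gamma=\min_{y\in\R^N,\ |y|=1}\Big\{\langle y,Ly\rangle+M\max_i\frac{y_i^2}{g_i}\Big\}.
\end{equation}
If $V$ is outside the convex hull of the initial velocities, we prove that the best exponential rate $\Lambda$ over all measurable controls satisfies
\[
\frac1{60}\,\frac{\Gamma}{1+\Gamma}\ \le\ \Lambda\ \le\ 8\,\frac{\Gamma}{1+\Gamma}.
\]
Nothing is assumed about the size, the degrees or the connectivity of the network. On a vertex-transitive network with $M\ge1$, the rate is therefore of order $M/(M+\tr G)$. Thus the number of leaders that such a group needs is set by $\tr G$, which can be far smaller than $N$.

The lower bound on $\Lambda$ comes from a feedback that works for all initial data. It weights the squared distance of agent $i$ from the target by $1/g_i$, selects leaders greedily, and keeps them for three units of time. For the upper bound we construct, from a family of obstacle problems, a logarithmic potential that no control can decrease faster than $7\Gamma$.

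We then show that constant controls can lose a factor of order $N/M$, and that it is NP-hard to compute $\Lambda$ to within a small absolute error. Finally we return to positive, locally Lipschitz kernels $a$, for which the estimate holds in terms of the limit formations of the group. Our constants are not optimized, and we do not determine the exact optimal controls on a finite horizon.

In Section \ref{Sec:gen} we set up the problem and state the main theorem. Section \ref{Sec:rot} analyzes the feedback, and Section \ref{Sec:limit} bounds the performance of every control. Section \ref{Sec:cons} contains the consequences for fixed networks, and Section \ref{Sec:CS} treats position-dependent interaction. Two estimates needed only for $M<1$ are proved in the Appendix.

\section{Convergence rate and general observations}\label{Sec:gen}

Passing to a moving frame, we take $V=0$. The following hypothesis is in force until Section \ref{Sec:CS}.

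\begin{hyp}\label{hyp_sym}
The weights are constant and satisfy $a_{ij}=a_{ji}\ge0$.
\end{hyp}

Write $(Lv)_i=\sum_{j\ne i}a_{ij}(v_i-v_j)$. The velocities solve
\begin{equation}\label{dyn}
\dot v_i=-\alpha_iv_i-(1-\alpha_i)(Lv)_i .
\end{equation}
For $0<M\le N$, let $\mathcal A_M=\{\alpha\in[0,1]^N:\sum_i\alpha_i\le M\}$, and let $\mathcal U_M$ be the set of measurable maps $[0,\infty)\to\mathcal A_M$. The cost is the migration functional $\VV=\frac1N\sum_i\|v_i\|^2$.

Matrices act on $y\in(\R^d)^N$ coordinate by coordinate, and $|y|^2=\sum_i\|y_i\|^2$. Inequalities between vectors of $\R^N$ are componentwise. We write $\one$ for the vector of ones, $\one_S$ for the indicator of $S$, and $s_+=\max\{s,0\}$.

\subsection{Reduction to an aligned group}

Let $R=\max_i\|v_i(0)\|$, and let $\delta$ be the distance from the target to the convex hull of the $v_i(0)$. Our lower bounds on the cost use the following assumption.

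\begin{hyp}\label{hyp_hull}
$\delta>0$.
\end{hyp}

Some assumption is needed. If the mean velocity is already on target, a strongly coupled group converges quickly with no control at all.

\begin{prop}\label{prop_aligned}
Let $\alpha\in\mathcal U_M$, and let $\phi(t)\in\R^N$ be the scalar solution of \eqref{dyn} with $\phi(0)=\one$. Then
\[
e^{-t}\le\phi_i(t)\le1\qquad\text{and}\qquad\delta\,\phi_i(t)\le\|v_i(t)\|\le R\,\phi_i(t).
\]
This remains true for bounded time-dependent nonnegative weights.
\end{prop}

\begin{proof}
The off-diagonal coefficients in \eqref{dyn} are nonnegative, so the solution operator has nonnegative entries. The first claim follows because $e^{-t}\one$ is a subsolution and $\one$ a supersolution. The bound by $R\phi_i$ is the triangle inequality. If $\delta>0$, there is a unit vector $u$ with $\langle v_i(0),u\rangle\ge\delta$ for all $i$. The projections $\langle v_i,u\rangle$ solve \eqref{dyn}, so they dominate $\delta\phi_i$.
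\end{proof}

\subsection{Energy and interpolation}

The cost $\VV$ need not decrease along \eqref{dyn}. We use instead
\[
\Dir(y)=\langle y,Ly\rangle=\sum_{i<j}a_{ij}\|y_i-y_j\|^2,\qquad E(y)=|y|^2+\Dir(y).
\]

\begin{prop}\label{prop_energy}
For every control and almost every $t$,
\begin{equation}\label{energy}
-\frac12\frac{d}{dt}E(v)=\Dir(v)+|\dot v|^2+\sum_i\alpha_i(1-\alpha_i)\|v_i-(Lv)_i\|^2 .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{dyn}, the left side is
\[
-\langle v+Lv,\dot v\rangle=\Dir(v)+\sum_i\big(\alpha_i\|v_i\|^2+(1-\alpha_i)\|(Lv)_i\|^2\big).
\]
Now use $\theta\|p\|^2+(1-\theta)\|q\|^2=\|\theta p+(1-\theta)q\|^2+\theta(1-\theta)\|p-q\|^2$.
\end{proof}

Let $B$ be a symmetric positive definite matrix with nonpositive off-diagonal entries, for instance $I+L$. It is classical that the inverse of each principal submatrix $B_U$ has nonnegative entries \cite[Ch.~6]{BP}. Put $(y,z)_B=\langle y,Bz\rangle$, with norm $\|\cdot\|_B$. For a set $S$ of agents, let $\Pi_Sy$ be the vector that equals $y$ on $S$ and satisfies $B\Pi_Sy=0$ outside $S$.

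\begin{lemma}\label{lemma_proj}
Let $U$ be the complement of $S$.
\begin{itemize}
\item[(i)] $\Pi_S$ is the $B$-orthogonal projection onto $\{z: Bz=0\text{ on }U\}$. These spaces increase with $S$, and $\|\Pi_Sy\|_B\le\|z\|_B$ whenever $z=y$ on $S$.
\item[(ii)] If $y\ge0$ on $S$, then $\Pi_Sy\ge0$. For all $y$, $(y-\Pi_Sy)_U=B_U^{-1}(By)_U$.
\item[(iii)] $\|\Pi_{\{i\}}y\|_B^2=\|y_i\|^2/(B^{-1})_{ii}$.
\end{itemize}
\end{lemma}

\begin{proof}
The $B$-orthogonal complement of the space in (i) consists of the vectors vanishing on $S$, which gives (i). Item (ii) follows from $(\Pi_Sy)_U=-B_U^{-1}B_{US}\,y_S$. For (iii), note that $(\Pi_{\{i\}}y)_j=y_i(B^{-1})_{ji}/(B^{-1})_{ii}$.
\end{proof}

\subsection{Maximization problem}

The rate of a control is $r(\alpha)=\liminf_{t\to\infty}\big(-\frac1{2t}\ln\VV(t)\big)$.

\begin{prob}\label{prob_rate}
Under Hypothesis \ref{hyp_hull}, find $\Lambda=\sup_{\alpha\in\mathcal U_M}r(\alpha)$.
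\end{prob}

By Proposition \ref{prop_aligned}, $\Lambda$ depends only on $L$ and $M$, and it is also the best rate that can be guaranteed for all initial data. Equal sharing, $\alpha_i\equiv M/N$, gives $\phi=e^{-Mt/N}\one$. Hence $M/N\le\Lambda\le1$.

Let $G$, $g_i$ and $\Gamma>0$ be as in \eqref{Gamma}, and put
\[
\gamma=\frac{\Gamma}{1+\Gamma}.
\]
Here $G$ is the forest matrix of Chebotarev and Shamis \cite{Cheb}, and $g_i=G_{ii}$ when $M\ge1$. The minimum in \eqref{Gamma} may be taken over $y\ge0$, and it is then a convex program in the variables $y_i^2$. Applying the definition to the vector $(\|w_i\|)_i$ gives
\begin{equation}\label{poincare}
\Gamma|w|^2\le\Dir(w)+M\max_i\frac{\|w_i\|^2}{g_i}\qquad\text{for all }w\in(\R^d)^N.
\end{equation}

\begin{theorem}[Optimal rate]\label{th_main}
Assume Hypothesis \ref{hyp_sym}, and let $0<M\le N$.
\begin{itemize}
\item[(i)] There is a control in $\mathcal U_M$, depending only on $L$ and $M$, such that $\VV(t)\le\frac87R^2e^{-\gamma t/30}$ for all initial data and all $t\ge0$.
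\item[(ii)] Under Hypothesis \ref{hyp_hull}, every control in $\mathcal U_M$ satisfies $\VV(t)\ge\frac1N\delta^2e^{-16\gamma t}$ for all $t\ge0$. If all the $g_i$ are equal, the factor $\frac1N$ can be removed.
\end{itemize}
In particular, $\gamma/60\le\Lambda\le8\gamma$.
\end{theorem}

\section{Rotation strategy}\label{Sec:rot}

In this section $B=I+L$, so that $\|y\|_B^2=E(y)$. Let $m=\max\{1,\lfloor M\rfloor\}$. The \emph{rotation strategy} repeats the following cycle on each interval $[4n,4n+4)$.
\begin{enumerate}
\item \emph{Inactivation.} Use $\alpha=0$ for one unit of time.
\item \emph{Selection.} Let $v$ be the current state and $S_0=\emptyset$. For $l=0,\dots,m-1$, put $w^l=v-\Pi_{S_l}v$, and form $S_{l+1}$ by adding to $S_l$ an agent $i\notin S_l$ that maximizes $\|w^l_i\|^2/g_i$.
\item \emph{Leadership.} Use $\alpha=\min\{M,1\}\,\one_{S_m}$ for three units of time.
\end{enumerate}
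The first agent selected is the furthest from the target in the weighted sense. Each later one is selected after discounting the error that the previous leaders will correct. For $M\ge1$, this step is orthogonal matching pursuit \cite{OMP} over the normalized columns of $G$, and at all times each agent is either a full leader or a pure follower.

\begin{theorem}[Rotation strategy]\label{th_rot}
For all initial data, each cycle multiplies $E(v)$ by at most $(1+\gamma/7)^{-1}$. Consequently $E(v(t))\le\frac87e^{-\gamma t/30}E(v(0))$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Shift time so that the cycle is $[-1,3]$, with selection at time $0$. Define
\[
D=\tfrac12\big(E(v(-1))-E(v(3))\big),\qquad D_1=\Dir(v(0))+\int_0^3\big(\Dir(v)+|\dot v|^2\big)\,dt .
\]
On $[-1,0]$ we have $\dot v=-Lv$, so $\Dir(v)$ is nonincreasing there. Thus \eqref{energy} gives $D_1\le D$. We shall prove that
\begin{equation}\label{cycle}
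E(v(0))\le14D/\gamma .
\end{equation}

Consider the mean displacement
\[
z=v(0)-\frac13\int_0^3v(t)\,dt=-\int_0^3\Big(1-\frac t3\Big)\dot v(t)\,dt .
\]
The second expression gives $|z|^2\le\int_0^3|\dot v|^2$. The first gives $\Dir(z)^{1/2}\le\Dir(v(0))^{1/2}+\big(\frac13\int_0^3\Dir(v)\big)^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{displ}
E(z)\le\tfrac43D_1 .
\end{equation}

Suppose that $M\ge1$; the proof of \eqref{cycle} for $M<1$ is in the Appendix. A leader satisfies $v_i(t)=e^{-t}v_i(0)$. Hence $z=c_0v(0)$ on $S_m$, where $c_0=1-\frac13(1-e^{-3})>\frac23$. Lemma \ref{lemma_proj}(i) and \eqref{displ} yield
\begin{equation}\label{leaders}
E(\Pi_{S_m}v(0))\le\tfrac94E(z)\le3D .
\end{equation}

Let $\theta_l=\max_i\|w^l_i\|^2/G_{ii}$. Since $w^l$ vanishes on $S_l$, this maximum is attained by the agent added at step $l$. By Lemma \ref{lemma_proj}(i) and (iii),
\[
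E(\Pi_{S_{l+1}}v(0))-E(\Pi_{S_l}v(0))=E(\Pi_{S_{l+1}}w^l)\ge\theta_l .
\]
Summing and using \eqref{leaders}, we find $l<m$ with $m\theta_l\le3D$. Then $M\theta_l\le6D$, because $M\le2m$. For $w=w^l$ we have $E(v(0)-w)\le3D$, and so
\[
\Dir(w)\le2\Dir(v(0))+2\Dir(v(0)-w)\le8D .
\]
Now \eqref{poincare} gives $|w|^2\le14D/\Gamma$. By orthogonality,
\[
E(v(0))=|w|^2+\Dir(w)+E(v(0)-w)\le\frac{14D}{\Gamma}+11D,
\]
which proves \eqref{cycle}.

Since $E(v(3))\le E(v(0))$, we obtain $E(v(-1))=E(v(3))+2D\ge(1+\gamma/7)E(v(3))$. This is the first claim. For the second, return to the original time. More than $t/4-1$ cycles are complete at time $t$, the energy is nonincreasing, and
\[
1+\gamma/7\le\tfrac87,\qquad\ln(1+\gamma/7)\ge\gamma\ln\tfrac87\ge\tfrac2{15}\gamma. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}(i)]
Run the strategy on the scalar data $\one$ and record the control it produces. Since $E(\one)=N$, this control gives $|\phi(t)|^2\le\frac87Ne^{-\gamma t/30}$. Apply Proposition \ref{prop_aligned}.
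\end{proof}

\begin{remark}
Keeping the leaders for a positive time matters. Consider the rule that controls the furthest agents at every instant and splits ties evenly, as in \cite{PPS}. From aligned data it shares the budget equally forever, so its rate is $M/N$ on every network.
\end{remark}

\section{Speed limit for arbitrary controls}\label{Sec:limit}

An admissible control may switch arbitrarily fast and may spread the budget over all agents. We handle all controls at once by a pointwise inequality.

\begin{theorem}[Speed limit]\label{th_limit}
There are a unit vector $f\in(0,\infty)^N$ and a $C^1$ function $F:(0,\infty)^N\to\R$ such that, for all $\xi\in(0,\infty)^N$:
\begin{itemize}
\item[(i)] $\nabla F(\xi)\ge0$ and $\langle\nabla F(\xi),\xi\rangle=1$;
\item[(ii)] $F(f)=0$ and $F(\xi)\le\ln|\xi|$;
\item[(iii)] $\sum_i\partial_iF(\xi)\big(\alpha_i\xi_i+(1-\alpha_i)(L\xi)_i\big)\le7\Gamma$ for every $\alpha\in\mathcal A_M$.
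\end{itemize}
If all the $g_i$ are equal, then $f=N^{-1/2}\one$.
\end{theorem}

\subsection{Slowest profile}

Let $f\ge0$ be a unit minimizer in \eqref{Gamma}. Note that
\begin{equation}\label{fbound}
Mf_i^2/g_i\le\Gamma\qquad\text{for all } i.
\end{equation}
If the $g_i$ are equal, then $f=N^{-1/2}\one$, since this vector minimizes both terms in \eqref{Gamma} and is the only nonnegative minimizer of the second.

\begin{lemma}\label{lemma_ground}
All entries of $f$ are positive, and $Lf\le\Gamma f$.
\end{lemma}

\begin{proof}
Suppose that $Z=\{i:f_i=0\}$ is nonempty. Adding a small positive multiple of $\one_Z$ to $f$ increases its norm without increasing either term in \eqref{Gamma}. As $\Gamma>0$, this contradicts minimality. Next, lowering one entry $f_i$ slightly does not increase the maximum in \eqref{Gamma}. By \eqref{poincare}, it therefore cannot decrease $\Dir(f)-\Gamma|f|^2$. Differentiating gives $(Lf)_i\le\Gamma f_i$.
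\end{proof}

We now make a ground state transformation. For the rest of this section, set
\[
k_i=\Gamma-\frac{(Lf)_i}{f_i}\ge0,\qquad A=L+\diag(k)-\Gamma I,\qquad B=I+A .
\]
Then $Af=0$, and $\langle y,Ay\rangle=\sum_{i<j}a_{ij}f_if_j(y_i/f_i-y_j/f_j)^2\ge0$. So Lemma \ref{lemma_proj} applies to $B$, and $\Pi_S$ now refers to this matrix. Define the \emph{capacity} of a set of agents by
\begin{equation}\label{cap}
\capa(S)=\|\Pi_Sf\|_B^2=\langle\Pi_Sf,f\rangle ,
\end{equation}
where the second equality uses $Bf=f$.

\begin{lemma}\label{lemma_cap}
$\capa(S)\le\Gamma+\sum_{i\in S}f_i^2/G_{ii}$.
\end{lemma}

\begin{proof}
Assume $S\ne\emptyset$. For $i\in S$, define $y^i\ge0$ by $y^i_j=f_iG_{ji}/G_{ii}$, so that $y^i_i=f_i$ and $E(y^i)=f_i^2/G_{ii}$. Let $y=\min\{f,\max_{i\in S}y^i\}$, componentwise. Then $y=f$ on $S$ and $0\le y\le f$. Across any edge, the absolute increment of $y$ is at most the largest of those of $f$ and the $y^i$. Hence
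\[
|y|^2\le\sum_{i\in S}|y^i|^2,\qquad \Dir(y)\le\Dir(f)+\sum_{i\in S}\Dir(y^i),\qquad \sum_jk_jy_j^2\le\sum_jk_jf_j^2=\Gamma-\Dir(f).
\]
Adding these bounds and using $\capa(S)\le\|y\|_B^2$ proves the lemma.
\end{proof}

\subsection{Logarithmic potential}

For $\xi\in(0,\infty)^N$ and a level $\lambda>0$, consider the obstacle problem
\[
\Psi(\lambda,\xi)=\min\big\{\|z\|_B^2:\ z\ge\lambda f-\xi\big\}.
\]
Let $z=z(\lambda)$ be its minimizer, and put $\nu=Bz$ and $w=\lambda f-z$. The minimizer is characterized by
\begin{equation}\label{kkt}
w\le\xi,\qquad\nu\ge0,\qquad w_i=\xi_i\ \text{ whenever }\nu_i>0 .
\end{equation}
In particular $z=B^{-1}\nu\ge0$. The value $\Psi$ is the squared $B$-distance from $\lambda f-\xi$ to the nonpositive orthant. It is therefore $C^1$, with $\nabla_\xi\Psi=-2\nu$.

If $\lambda f\le\xi$, then $z=0$. If $\lambda f\ge B\xi$, then $z=\lambda f-\xi$ and $\Psi=\lambda^2-2\lambda\langle f,\xi\rangle+\|\xi\|_B^2$. Both of the following integrals thus converge locally uniformly in $\xi$, and they define a $C^1$ function and its gradient:
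\begin{equation}\label{F}
F(\xi)=\int_0^\infty\big((\lambda-1)_+^2-\Psi(\lambda,\xi)\big)\frac{d\lambda}{\lambda^3},\qquad
\nabla F(\xi)=2\int_0^\infty\nu(\lambda)\frac{d\lambda}{\lambda^3}.
\end{equation}

\begin{lemma}\label{lemma_F}
$F$ satisfies (i) and (ii) of Theorem \ref{th_limit}.
\end{lemma}

\begin{proof}
We have $\nabla F\ge0$ by \eqref{kkt}. Since $\Psi(\lambda,s\xi)=s^2\Psi(\lambda/s,\xi)$ for $s>0$,
\[
F(s\xi)-F(\xi)=\lim_{\rho\to\infty}\int_{\rho/s}^{\rho}\Psi(\lambda,\xi)\frac{d\lambda}{\lambda^3}=\ln s .
\]
Differentiating at $s=1$ completes (i).

Now take $s=\langle f,\xi\rangle\le|\xi|$. As $\|f\|_B=1$, we have $\|z\|_B\ge(z,f)_B=\langle z,f\rangle\ge\lambda-s$. So $\Psi(\lambda,\xi)\ge(\lambda-s)_+^2$, with equality when $\xi=sf$. This gives $F(f)=0$ and $F(\xi)\le F(sf)=\ln s$.
\end{proof}

Fix $\xi$, and let $\lambda_i=\inf\{\lambda:\nu_i(\lambda)>0\}\in(0,\infty)$. Indexing states by their entry into the contact set of a one-parameter obstacle problem is the idea behind Whittle's treatment of the Gittins index \cite{Whittle}. We need the following monotonicity.

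\begin{lemma}\label{lemma_mono}
For all $\lambda>0$ we have $z(\lambda)\le\lambda f$. If $\lambda>\lambda_i$, then $\nu_i(\lambda)\ge(\lambda-\lambda_i)f_i>0$. Moreover,
\begin{equation}\label{contact}
(A\xi)_i\le-(Az)_i=z_i-\nu_i\qquad\text{whenever }\nu_i>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda<\lambda'$ and $y=w(\lambda)-w(\lambda')$, so that
\[
By=(\lambda-\lambda')f-\nu(\lambda)+\nu(\lambda').
\]
If $y_i>0$, then $w_i(\lambda')<\xi_i$, so $\nu_i(\lambda')=0$ and $(By)_i<0$. Since the off-diagonal entries of $B$ are nonpositive, $\|y_+\|_B^2\le\langle y_+,By\rangle\le0$. Thus $y\le0$, that is, $w$ is nondecreasing in $\lambda$. As $w=\lambda f$ for small $\lambda$, we get $w\ge0$, which is the first claim.

Suppose that $\nu_i(\lambda)>0$. Then $w_i(\lambda)=\xi_i$, so $y_i=0$. Together with $y\le0$, this gives $(By)_i\ge0$. Hence $\nu_i(\lambda')\ge(\lambda'-\lambda)f_i$, and the second claim follows by letting $\lambda\downarrow\lambda_i$.

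Finally, if $\nu_i>0$, the nonnegative vector $\xi-w$ vanishes at $i$. So $(A(\xi-w))_i\le0$. Since $Aw=-Az$, this is \eqref{contact}.
\end{proof}

\subsection{Effect of a set of leaders}

The next proposition is the central estimate. Whatever the state, the rate at which a set of leaders lowers $F$, directly or through its followers, is bounded by a multiple of its capacity.

\begin{prop}\label{prop_key}
For every set $S$ and every $\xi\in(0,\infty)^N$,
\[
\sum_{i\in S}\partial_iF(\xi)\,\xi_i\le\capa(S)\qquad\text{and}\qquad\sum_{i\notin S}\partial_iF(\xi)\,(A\xi)_i\le2\capa(S).
\]
\end{prop}

\begin{proof}
\emph{Leaders.} Let $S(\lambda)=\{i\in S:\lambda_i<\lambda\}$ and
\[
\Theta(\lambda)=\big\|\Pi_{S(\lambda)}(f-\xi/\lambda)\big\|_B^2 .
\]
This function vanishes for small $\lambda$ and tends to $\capa(S)$ as $\lambda\to\infty$. It is smooth except at the levels $\lambda_i$, where it can only jump upward, by Lemma \ref{lemma_proj}(i). Away from these levels, write $\Pi=\Pi_{S(\lambda)}$. We have $z=\lambda f-\xi$ on $S(\lambda)$, so
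\[
\frac{\lambda^3}{2}\Theta'(\lambda)=(\Pi z,\Pi\xi)_B=(z,\Pi\xi)_B=\langle\nu,\Pi\xi\rangle\ge\sum_{i\in S(\lambda)}\nu_i\xi_i=\sum_{i\in S}\nu_i\xi_i .
\]
The inequality uses $\nu\ge0$ and $\Pi\xi\ge0$. Multiplying by $2\lambda^{-3}$ and integrating gives the first bound.

\emph{Followers.} Let $U$ be the complement of $S$, $K=B_U^{-1}$ and $h=\Pi_Sf\ge0$. Lemma \ref{lemma_proj}(ii) and $z\le\lambda f$ give
\[
z_U=K\nu_U+(\Pi_Sz)_U\le K\nu_U+\lambda h_U,\qquad Kf_U=f_U-h_U .
\]
The matrix $K$ is symmetric with nonnegative entries, and $2\nu_i\nu_j\le\nu_i^2f_j/f_i+\nu_j^2f_i/f_j$. Therefore
\[
\langle\nu_U,K\nu_U\rangle\le\sum_{i\in U}\nu_i^2\Big(1-\frac{h_i}{f_i}\Big).
\]
Combining these facts with \eqref{contact}, we get
\[
\sum_{i\in U}\nu_i(A\xi)_i\le\sum_{i\in U}\nu_i(z_i-\nu_i)\le\sum_{i\in U}\frac{h_i}{f_i}\,\nu_i(\lambda f_i-\nu_i).
\]
The product $\nu_i(\lambda f_i-\nu_i)$ vanishes for $\lambda<\lambda_i$. For $\lambda>\lambda_i$ it is at most $\lambda\lambda_if_i^2$. Indeed, either it is negative, or $\nu_i\le\lambda f_i$ and $\lambda f_i-\nu_i\le\lambda_if_i$ by Lemma \ref{lemma_mono}. Hence
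\[
\sum_{i\in U}\partial_iF(\xi)(A\xi)_i\le2\sum_{i\in U}h_if_i\int_{\lambda_i}^\infty\frac{\lambda_i}{\lambda^2}\,d\lambda=2\sum_{i\in U}h_if_i\le2\capa(S),
\]
by \eqref{cap}.
\end{proof}

\subsection{General controls}

\begin{proof}[Proof of Theorem \ref{th_limit}]
It remains to prove (iii). Fix $\xi$ and define the affine function
\[
Q(\alpha)=\sum_i\partial_iF(\xi)\big(\alpha_i\xi_i+(1-\alpha_i)(A\xi)_i\big).
\]
Since $L\xi\le A\xi+\Gamma\xi$, property (i) shows that the left side of (iii) is at most $Q(\alpha)+\Gamma$. So we must show that $Q\le6\Gamma$ on $\mathcal A_M$.

Given $\alpha\in[0,1]^N$, let $S$ be a random set containing each $i$ with probability $\alpha_i$. Then $Q(\alpha)$ is the expectation of $Q(\one_S)$. Proposition \ref{prop_key} gives $Q(\one_S)\le3\capa(S)$, so by Lemma \ref{lemma_cap},
\begin{equation}\label{Qbound}
Q(\alpha)\le3\Gamma+3\sum_i\alpha_i\frac{f_i^2}{G_{ii}} .
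\end{equation}
If $M\ge1$, then $g_i=G_{ii}$, and \eqref{fbound} concludes the proof.

If $M<1$, it suffices to check the vertices $0$ and $M\one_{\{i\}}$ of $\mathcal A_M$. The bound \eqref{Qbound} covers $0$ and the vertices with $g_i=G_{ii}$. For the others, $g_i=1-M$. We then use \eqref{fbound} and the estimate
\begin{equation}\label{Qsmall}
Q(M\one_{\{i\}})\le\frac{Mf_i^2}{1-M},
\end{equation}
which is proved in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}(ii)]
Let $\xi$ be the scalar solution of \eqref{dyn} with $\xi(0)=f$. It stays positive, and Theorem \ref{th_limit} gives $\ln|\xi(t)|\ge F(\xi(t))\ge-7\Gamma t$. By comparison, $\phi\ge\xi/\max_if_i$. Proposition \ref{prop_aligned} now gives
\[
\VV(t)\ge\frac{\delta^2}{N\max_if_i^2}\,e^{-14\Gamma t}\qquad\text{and}\qquad\VV(t)\ge\delta^2e^{-2t}.
\]
We have $\max_if_i^2\le1$, and $\max_if_i^2=1/N$ if the $g_i$ are equal. Finally, $7\Gamma\le8\gamma$ if $\Gamma\le\frac17$, and $1\le8\gamma$ otherwise.
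\end{proof}

\section{Consequences for leader selection}\label{Sec:cons}

\subsection{Number of leaders}

\begin{cor}\label{cor_trace}
Let $1\le M\le N$. On every undirected network, $\gamma\ge M/(M+\tr G)$. Equality holds if the $G_{ii}$ are all equal, in particular if the network is vertex-transitive. In that case, under Hypothesis \ref{hyp_hull}, the integral cost satisfies
\[
\frac{\delta^2}{16}\Big(1+\frac{\tr G}{M}\Big)\le\inf_{\alpha\in\mathcal U_M}\int_0^\infty\VV(t)\,dt\le35R^2\Big(1+\frac{\tr G}{M}\Big).
\]
\end{cor}

\begin{proof}
A unit vector satisfies $1\le\tr G\cdot\max_iy_i^2/G_{ii}$, so $\Gamma\ge M/\tr G$. The constant vector gives equality when the $G_{ii}$ coincide. It remains to integrate the bounds of Theorem \ref{th_main}.
\end{proof}

For all-to-all weights $a_{ij}=\kappa/N$ and $M\ge1$, we have $\tr G=1+\frac{N-1}{1+\kappa}$. So $\Lambda$ is of order $\min\{1,(1+\kappa)M/N\}$. The setting of \cite{PPS} is $\kappa=1$.

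For a spatially extended group, take the torus $(\mathbb Z/n\mathbb Z)^q$ with $n\ge3$, nearest-neighbor weights $\kappa\in[1,n^2]$, and $M\ge1$. The eigenvalues of $L$ are comparable to $\kappa|j|^2/n^2$, where $j\in\mathbb Z^q\cap(-n/2,n/2]^q$. Summing $(1+\kappa|j|^2/n^2)^{-1}$ over these $j$ gives, with constants depending only on $q$,
\begin{equation}\label{torus}
\Lambda\asymp\min\Big\{1,\frac MN\,\sigma_q(\kappa)\Big\},\qquad
\sigma_q(\kappa)=\begin{cases}\sqrt\kappa&q=1,\\ \kappa/\ln(1+\kappa)&q=2,\\ \kappa&q\ge3.\end{cases}
\end{equation}

\begin{remark}
The trace does not determine the rate on inhomogeneous networks. Take a clique of $n$ agents and attach one further agent to each member, with all weights equal to $1$. Then $\tr G\ge n/2$. However, $|y|^2\le3\Dir(y)$ whenever $y$ vanishes at a member of the clique, so one permanent leader achieves a rate of at least $1/3$. Symmetry is also needed. On a directed ring with unit weights, the $G_{ii}$ are equal and at least $1/2$, yet one permanent leader achieves rate $1$.
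\end{remark}

\subsection{Constant controls}

Let $\Lambda_{\rm c}$ be the best rate among constant controls, fractional ones included. Since $M/N\le\Lambda_{\rm c}\le\Lambda\le1$, time dependence gains a factor of at most $N/M$. This order is attained.

\begin{theorem}[Gain from rotation]\label{th_gain}
Let $M$ and $n$ be positive integers.
\begin{itemize}
\item[(i)] Let the network consist of $2M$ cliques of $n$ agents with unit weights, joined by any further edges of total weight at most $1$. Then $\Lambda\ge1/300$, whereas $\Lambda_{\rm c}\le4M/N$.
\item[(ii)] On a ring of $N=4Mn$ agents with nearest-neighbor weights $n$, we have $\Lambda\asymp\sqrt{M/N}$ and $\Lambda_{\rm c}\asymp M/N$, with universal constants.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\alpha$ be constant, let $\beta_i=1-\alpha_i$, and let $U$ be a set on which $\alpha_i\le\frac12$. Dropping the nonnegative input from agents outside $U$ gives
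\[
\dot\phi_U\ge-H\phi_U,\qquad H=\diag(\alpha_U)+\diag(\beta_U)L_U .
\]
The least eigenvalue of $H$ is the minimum of $\big(\Dir(y)+\sum_{i\in U}\alpha_iy_i^2/\beta_i\big)/\sum_{i\in U}(y_i^2/\beta_i)$ over nonzero $y$ supported in $U$. It has a nonnegative eigenvector. Comparing $\phi_U$ with the corresponding solution, we obtain for all such $y$
\begin{equation}\label{static}
r(\alpha)\le\frac{\Dir(y)+2\sum_i\alpha_iy_i^2}{|y|^2}.
\end{equation}

(i) Some clique $U$ receives a total control of at most $\frac12$. Taking $y=\one_U$ in \eqref{static} gives $r(\alpha)\le2/n=4M/N$. On the other hand, an isolated clique contributes $1+\frac{n-1}{n+1}\le2$ to $\tr G$, and adding edges can only lower this trace. Hence $\gamma\ge\frac15$ by Corollary \ref{cor_trace}.

(ii) Divide the ring into $4M$ arcs of $n$ agents. One of them receives a total control of at most $\frac14$. On this arc, take $y_j=\sin\frac{\pi j}{n+1}$ for $1\le j\le n$. Then \eqref{static} gives $r(\alpha)\le(\pi^2+1)/n$. The order of $\Lambda$ follows from \eqref{torus}.
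\end{proof}

\subsection{Exact computation}

The next result rules out an efficiently computable exact formula for $\Lambda$, unless $\mathrm P=\mathrm{NP}$.

\begin{prop}\label{prop_hard}
There is $\eta>0$ such that computing $\Lambda$ to within an additive error $\eta$ is NP-hard, even for $3$-regular graphs with edge weights $\frac13$ and integer budgets.
\end{prop}

\begin{proof}
Let $\tau$ be the least size of a vertex cover of the graph, so that $\tau\ge N/2$. With $\beta_i=1-\alpha_i$, the vector $u=e^t\phi$ solves $\dot u_i=\frac13\beta_i\sum_{j\sim i}u_j$. If $M\ge\tau$, let a vertex cover lead permanently. Then $u$ grows at most linearly, so $\Lambda=1$.

For any budget and any control,
\[
\frac d{dt}\sum_i\ln u_i=\frac13\sum_{\text{edges }ij}\Big(\beta_i\frac{u_j}{u_i}+\beta_j\frac{u_i}{u_j}\Big)\ge\frac23\sum_{\text{edges }ij}\beta_i\beta_j\ge\frac23(\tau-M).
\]
To see the last inequality, select each vertex $i$ independently with probability $\alpha_i$, and add one endpoint of every uncovered edge. This gives a cover of expected size at most $M+\sum\beta_i\beta_j$. Hence $\Lambda\le1-\frac2{3N}(\tau-M)$.

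Suppose that $\Lambda$ can be estimated to within $\eta$, and let $M_*$ be the least integer budget whose estimate is at least $1-\eta$. Then $0\le\tau-M_*\le3N\eta\le6\eta\tau$. But there is $\varepsilon>0$ such that approximating $\tau$ within a factor $1+\varepsilon$ on $3$-regular graphs is NP-hard \cite{AK,CC}.
\end{proof}

\section{Position-dependent interaction}\label{Sec:CS}

We now replace Hypothesis \ref{hyp_sym} by the original form of the weights.

\begin{hyp}\label{hyp_kernel}
$a_{ij}=a(\|x_i-x_j\|)/N$, where $a:[0,\infty)\to(0,\infty)$ is locally Lipschitz.
\end{hyp}

This includes the Cucker--Smale kernels $\kappa(1+s^2)^{-b}$ for all $\kappa,b>0$. Write $L(x)$ and $\gamma(x)$ for the quantities attached to a configuration $x$. Both are continuous in $x$. By Proposition \ref{prop_aligned}, $\max_i\|v_i\|$ is nonincreasing, so solutions are global.

Fix the initial data. If $r(\alpha)>0$, the positions converge in the moving frame to a \emph{limit formation} $x^\alpha$. Let $\mathcal X$ be the set of these formations. It is nonempty, since equal sharing has rate at least $M/N$.

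\begin{theorem}[Cucker--Smale interaction]\label{th_CS}
Assume Hypotheses \ref{hyp_hull} and \ref{hyp_kernel}, and let $\alpha\in\mathcal U_M$ satisfy $r(\alpha)>0$.
\begin{itemize}
\item[(i)] $r(\alpha)\le8\gamma(x^\alpha)$.
\item[(ii)] Let $\varepsilon>0$. For all large $t_0$, following $\alpha$ until time $t_0$ and then the rotation strategy of the matrix $L(x(t_0))$ gives a rate of at least $\gamma(x^\alpha)/60-\varepsilon$.
\end{itemize}
Consequently,
\[
\frac1{60}\sup_{x\in\mathcal X}\gamma(x)\le\sup_{\alpha\in\mathcal U_M}r(\alpha)\le8\sup_{x\in\mathcal X}\gamma(x).
\]
\end{theorem}

\begin{proof}
(i) Let $L=L(x^\alpha)$ and $\ell=\max_iL_{ii}$. Let $F$ and $\Gamma$ be those of Theorem \ref{th_limit} for $L$. Fix $\eta\in(0,1)$. The limit weights are positive, so for large $t$ each weight lies between $1-\eta$ and $1+\eta$ times its limit. The positive vector $\phi$ of Proposition \ref{prop_aligned} then satisfies $L(x(t))\phi\le(1-\eta)L\phi+2\eta\ell\phi$. Hence
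\[
-\dot\phi_i\le(1-\eta)\big(\alpha_i\phi_i+(1-\alpha_i)(L\phi)_i\big)+\eta(1+2\ell)\phi_i .
\]
Theorem \ref{th_limit} gives $-\frac d{dt}F(\phi)\le7\Gamma+\eta(1+2\ell)$ for almost all large $t$, and $F(\phi)\le\ln|\phi|$. As $\eta$ is arbitrary, $r(\alpha)\le7\Gamma$. Also $r(\alpha)\le1$ by Proposition \ref{prop_aligned}, and (i) follows.

(ii) Let $L_0=L(x(t_0))$, with energy $E_0$. Suppose that $\|L(x(t))-L_0\|\le\eta\le1$ throughout a cycle $[s,s+4]$. Let $\tilde v$ solve \eqref{dyn} on this cycle with the matrix $L_0$, the same control, and $\tilde v(s+1)=v(s+1)$. The leaders are selected from this common state, so Theorem \ref{th_rot} applies to $\tilde v$. Gronwall's inequality gives $|v-\tilde v|\le C\eta|v(s)|$ on the cycle. Therefore
\[
E_0(v(s+4))\le\Big(\frac1{1+\gamma(x(t_0))/7}+C'\eta\Big)E_0(v(s)),
\]
with constants independent of $s$, $t_0$ and $\eta$.

We may assume that $\rho=\gamma(x^\alpha)/60-\varepsilon$ is positive. Fix $\eta$ so small that the factor above is at most $e^{-8\rho}$ for all large $t_0$. If the bound on $L(x(t))-L_0$ holds for the first $n\ge0$ cycles, the velocities decay geometrically over these cycles. Since $\max_i\|v_i\|$ is nonincreasing, the total displacement over the first $n+1$ cycles is then at most $C''|v(t_0)|$, with $C''$ independent of $n$ and $t_0$. As $v(t_0)\to0$, for large $t_0$ the bound also holds on cycle $n+1$. By induction it holds on every cycle, and the rate is at least $\rho$.
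\end{proof}

\begin{remark}
Theorem \ref{th_CS} reduces the nonlinear problem, up to constants, to reaching a formation with large $\gamma$. It does not describe the set $\mathcal X$, which depends on the initial data.
\end{remark}

\section*{Appendix}

Throughout, $0<M<1$.

\begin{proof}[Proof of \eqref{cycle}]
We keep the notation of the proof of Theorem \ref{th_rot}. Let $i$ be the selected agent, and on $[0,3]$ put
\[
\zeta=\dot v_i+v_i=(1-M)\big(v_i-(Lv)_i\big),\qquad D_2=\frac M{1-M}\int_0^3\|\zeta\|^2\,dt .
\]
The last term of \eqref{energy} shows that $D_1+D_2\le D$. Solving for $v_i$ in terms of $\zeta$ gives
\[
z_i=c_0v_i(0)-\frac13\int_0^3(1-e^{s-3})\zeta(s)\,ds .
\]
By Lemma \ref{lemma_proj} and \eqref{displ}, $\|z_i\|^2\le G_{ii}E(z)\le\frac43G_{ii}D_1$. Hence
\[
\frac23\|v_i(0)\|\le\Big(\frac43G_{ii}D_1\Big)^{1/2}+\Big(\frac{1-M}{3M}D_2\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives
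\[
M\|v_i(0)\|^2\le\frac94\Big(\frac43MG_{ii}+\frac{1-M}3\Big)D\le4g_iD .
\]
Since $i$ maximizes $\|v_i(0)\|^2/g_i$ and $\Dir(v(0))\le D$, inequality \eqref{poincare} yields $|v(0)|^2\le5D/\Gamma$. Thus $E(v(0))\le5D/\gamma$.
\end{proof}

\begin{proof}[Proof of \eqref{Qsmall}]
We use the notation of Section \ref{Sec:limit}. Put $b=-(A\xi)_i$, which does not depend on $\lambda$, and $J=(Az)_i$, so that $\nu_i=z_i+J$. By \eqref{F},
\[
Q(M\one_{\{i\}})=2\int_0^\infty X(\lambda)\frac{d\lambda}{\lambda^3},\qquad X=M\nu_i\xi_i-(1-M)\nu_ib+\sum_{j\ne i}\nu_j(A\xi)_j .
\]
We have $\langle\nu,Az\rangle=\langle z,Az\rangle+|Az|^2\ge J^2$. So \eqref{contact} gives
\[
\sum_{j\ne i}\nu_j(A\xi)_j\le-\langle\nu,Az\rangle+\nu_iJ\le z_iJ .
\]
If $\nu_i=0$, then $J=-z_i$ and $X\le0$.

If $\nu_i>0$, then $b\ge J$ by \eqref{contact}, and $z_i+\xi_i=\lambda f_i$. We also have $\nu_ib\ge z_iJ+J_+b$. For $J\ge0$ this follows from $z_ib\ge z_iJ$, and for $J<0$ from $\nu_ib\ge\nu_iJ\ge z_iJ$. Therefore
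\[
X\le Mz_i\xi_i+M\lambda f_iJ-(1-M)J_+b .
\]
In both cases,
\[
X\le M\xi_i(\lambda f_i-\xi_i)_++b_+\big(M\lambda f_i-(1-M)b_+\big)_+ .
\]
Since $2\int_0^\infty q(\lambda p-q)_+\lambda^{-3}d\lambda=p^2$ for all $p,q>0$, we conclude that
\[
Q(M\one_{\{i\}})\le Mf_i^2+\frac{M^2f_i^2}{1-M}=\frac{Mf_i^2}{1-M}. \qedhere
\]
\end{proof}

\end{document}
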